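# Simple Algorithms for Monotonic Discounted Linear Programs with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider minimizing $\sum x_i$ subject to $m$ constraints $x_i \geq \lambda x_j + \beta$ with $0<\lambda<1$, where each of the $n$ variables is the left-hand side of some constraint. Andersson and Vorobyov showed that this can be done deterministically in $O(mn^2)$ time if all constraints have the same $\lambda$, and in $O(mn^2\log m)$ time in general. We give a short, self-contained proof of both bounds, based on a single convergence test for the Bellman–Ford iteration. For equal discounts the test yields a formula for the optimum. For different discounts it yields a nine-line algorithm that eliminates no variables and stores only $O(m)$ numbers.

## 1 Introduction

A central question about linear programs is which of them can be solved in a number of arithmetic operations that does not depend on the coefficients. Deterministic discounted Markov decision processes, or one-player discounted payoff games, form one such class. Their values are the least solution of a system of *MD2-constraints* (monotonic discounted constraints in two variables) $x_i \geq \lambda x_j+\beta$ with $0<\lambda<1$. The system is *full*: every variable is the left-hand side of some constraint.

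Andersson and Vorobyov [1] proved that the least solution of a full system with $n$ variables and $m$ constraints can be found deterministically

(a) in $O(mn^2)$ time when all discounting factors are equal, and

(b) in $O(mn^2\log m)$ time when they may differ.

Their two proofs are unrelated. For (a) they count the pivots of an algorithm that pulls down trees of tight constraints. For (b) they adapt the algorithm of Hochbaum and Naor [5] and appeal to its analysis. That algorithm performs Fourier–Motzkin elimination, prunes the inequalities so created, and calls a decision procedure of Aspvall and Shiloach [2].

In this paper we derive both bounds from one observation, proved in Section 2. Read each constraint as an upper bound on its *right-hand* variable, and propagate these bounds from a vector $z$ in the manner of Bellman–Ford. The propagation stabilizes within $n$ steps exactly when $z$ lies above the least solution.

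In Section 3 we prove (a). With equal discounts, the test can be solved explicitly for the value of any one variable.

In Section 4 we prove (b). We lower one variable at a time and follow the propagation as a function of that variable, using one binary search per step. If a variable needs $k$ searches, then finding its value also settles at least $k$ previously unsettled variables. So $n$ searches suffice for the whole system.

**Relation to Earlier Work.** The test is a version of the procedure of [2] (see also [13]), which discounting reduces to a plain convergence check. Running an algorithm at an unknown parameter is Megiddo's parametric search [10]. He applied it to general two-variable systems, one variable at a time, and obtained $O(mn^3\log m)$ [11]. The deterministic algorithms that save a factor of about $n$ do so by repeated squaring [3] or by elimination [5]. A Newton method solves our problem in $O(mn(m+n\log n))$ time [4].

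Closest to Section 4 is the work of Karczmarz [6]. He observed that one parametric search can serve a whole optimal cycle, and that short cycles are cheaper to search for. By random sampling he solves all monotone two-variable systems in linear space and *expected* time $O(mn^2\log m)$, and he also gives faster randomized algorithms. What we add is a stopping rule and a charging argument (Propositions 4.1 and 4.2) which, for discounted systems, need neither sampling nor elimination. The starting vector, and the idea of lowering variables until tight constraints close a cycle, come from [1].

Part (a) already has short proofs. One can enumerate paths followed by closed walks, an idea going back to [12] (see [8, Proposition 1]). Madani, Thorup and Zwick [9] even achieve $O(mn)$ with a discounted version of Karp's minimum mean cycle formula [7]. Our formula is also of Karp's type, and we claim for it only that it follows at once from the test. The substantial simplification is in part (b).

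## 2 Preliminaries

We view a system as a directed graph on the $n$ variables, with loops and parallel edges allowed. An edge $e=(u,v)$ stands for the constraint
$$x_u \geq \lambda_e x_v+\beta_e, \qquad 0<\lambda_e<1 .$$
The system is assumed full, so every vertex has an outgoing edge and $m\geq n$. An edge is *tight* at $x$ if $x$ satisfies it with equality. Vectors are compared componentwise. Time counts arithmetic operations and comparisons, and $\log m$ stands for $\max(1,\log_2 m)$.

**MD2-Least Element Problem (MD2-LEP).**

*Given:* a full system of MD2-constraints.

*Find:* its least feasible vector, which is then the unique minimizer of $\sum x_i$.

The next two propositions are standard. It is convenient to let vectors other than $x^*$ have coordinates equal to $+\infty$; we call a vector *finite* if it has none.

**Proposition 2.1** *There is a finite feasible vector $x^*$ at which every vertex has a tight outgoing edge. Every feasible $z$ satisfies $z\geq x^*$.*

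**Proof.** The map $T$ on $\mathbb{R}^n$ given by $(Tx)_u=\max_{e=(u,v)}(\lambda_e x_v+\beta_e)$ is a contraction in the maximum norm. Its fixed point $x^*$ has the first property.

Let $z$ be feasible and put $g=z-x^*$. Then
$$g_u\geq\lambda_e g_v \quad\text{for every edge } e=(u,v) \text{ tight at } x^*. \tag{1}$$
If $g$ had a negative minimum at $u$, such an edge would give $g_u\geq\lambda_e g_v\geq\lambda_e g_u>g_u$. □

Call an edge *optimal* if it is tight at $x^*$. Call a vertex $u$ *solved* at $z$ if $z_u=x^*_u$. Solved vertices can be recognized without knowing $x^*$.

**Proposition 2.2** *Let $z$ be finite and feasible.*

1. *If $u$ is solved and $e=(u,v)$ is optimal, then $v$ is solved and $e$ is tight at $z$.*
2. *A vertex $s$ is solved iff some walk from $s$ along edges tight at $z$ repeats a vertex. This can be checked in $O(m)$ time.*

**Proof.** Put $g=z-x^*\geq 0$.

1. By (1), $g_u=0$ forces $g_v=0$. So $z$ and $x^*$ agree at both ends of $e$.

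2. If $s$ is solved, follow optimal edges from $s$ and apply part 1. Conversely, a tight walk that repeats a vertex can be continued forever. Each of its edges $e=(u,v)$ satisfies $g_u\leq\lambda_e g_v$, because $x^*$ is feasible. Hence $g_s\leq(\max_e\lambda_e)^k\max_v g_v$ for all $k$, and $g_s=0$. The check is a depth-first search. □

### 2.1 Forward Propagation

Rewrite the constraint $e=(u,v)$ as
$$x_v\leq f_e(x_u), \qquad\text{where } f_e(t)=(t-\beta_e)/\lambda_e .$$
For a walk $W=e_1\cdots e_k$ put $f_W=f_{e_k}\circ\cdots\circ f_{e_1}$; the empty walk gives the identity. Each $f_W$ is an increasing affine function, and appending an edge to $W$ strictly increases its slope.

One step of *propagation* is the map $R$ defined by
$$(Rz)_v=\min\Big(z_v,\ \min_{e=(u,v)}f_e(z_u)\Big).$$
By induction on $k$,
$$(R^kz)_v=\min\{f_W(z_u) : u \text{ a vertex},\ W \text{ a walk from } u \text{ to } v \text{ with at most } k \text{ edges}\}. \tag{2}$$
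The map $R$ is monotone and satisfies $Rz\leq z$. Its fixed points are exactly the feasible vectors. In particular, $z\geq x^*$ implies $R^kz\geq x^*$ for all $k$.

**Proposition 2.3 (The test)** *We have $z\geq x^*$ iff $R^nz=R^{n-1}z$. This can be checked in $O(mn)$ time, and if it holds then $R^nz$ is feasible.*

**Proof.** One application of $R$ takes $O(m)$ time. If $R^nz=R^{n-1}z$, this vector is a fixed point of $R$, hence feasible, and $z\geq R^nz\geq x^*$.

Conversely, let $z\geq x^*$, and let $W$ be a walk with $n$ edges from a vertex $u$ with $z_u$ finite. It repeats some vertex $w$, so $W=PCQ$ with $C$ a nonempty closed walk at $w$. Since $x^*$ is feasible,
$$p:=f_P(z_u)\geq f_P(x^*_u)\geq x^*_w \qquad\text{and}\qquad f_C(x^*_w)\geq x^*_w .$$
The slope of $f_C$ exceeds $1$, so $f_C(p)\geq p$. Therefore $f_W(z_u)\geq f_{PQ}(z_u)$. Thus walks with $n$ edges do not lower the minimum in (2). □

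## 3 Equal Discounting Factors

Suppose that $\lambda_e=\lambda$ for all $e$, and fix a vertex $s$. Let $w_k(v)$ be the largest value of $\sum_{i=1}^k\lambda^{i-1}\beta_{e_i}$ over the walks $e_1\cdots e_k$ from $s$ to $v$, or $-\infty$ if there is none. Thus $w_0(s)=0$, $w_0(v)=-\infty$ for $v\neq s$, and
$$w_{k+1}(v)=\max_{e=(u,v)}\big(w_k(u)+\lambda^k\beta_e\big). \tag{3}$$

**Proposition 3.1** *With $v$ and $k$ restricted to finite $w_n(v)$ and $w_k(v)$,*
$$x^*_s=\max_v\ \min_{0\leq k<n}\ \frac{w_n(v)-\lambda^{n-k}w_k(v)}{1-\lambda^{n-k}} . \tag{4}$$

**Proof.** Apply the test to the vector equal to $t$ at $s$ and to $+\infty$ elsewhere. The least value of $f_W(t)$ over the $k$-edge walks from $s$ to $v$ is $(t-w_k(v))/\lambda^k$. By (2) and Proposition 2.3, $t\geq x^*_s$ holds iff every $v$ has a $k<n$ with
$$(t-w_k(v))/\lambda^k\leq(t-w_n(v))/\lambda^n .$$
Solving for $t$ shows that this holds iff $t$ is at least the right-hand side of (4). □

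**Algorithm 1** evaluates (3) and (4) for each $s$, at a cost of $O(mn)$ per vertex. This gives

**Theorem 3.2** *Algorithm 1 solves MD2-LEP with equal discounting factors in $O(mn^2)$ time.* □

## 4 Different Discounting Factors

Now walks of the same length may have different slopes, so we have to search for $x^*_s$. For a fixed vertex $s$, write $z[t]$ for the vector $z$ with its $s$-th coordinate replaced by $t$. If $z\geq x^*$, then $z[t]$ passes the test iff $t\geq x^*_s$. We can therefore compare any number with $x^*_s$ in $O(mn)$ time.

The following proposition tells us which numbers to try: propagation itself produces $x^*_s$ as a breakpoint.

**Proposition 4.1** *Let $y$ be finite and feasible, with $s$ not solved at $y$. Follow optimal edges through vertices $s=v_0,v_1,\ldots$, and stop at the first $v_k$ that is solved at $y$ or has been visited before. Then the map $t\mapsto R^k(y[t])$ is not affine on any neighbourhood of $x^*_s$.*

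**Proof.** Let $W$ be this walk, $v=v_k$, and $F(t)=(R^k(y[t]))_v$. We define an affine function $h$ as follows.

- If $v$ is solved, then $v\neq s$, and $h$ is the constant $y_v=x^*_v$.
- If $v=v_j$ with $j<k$, then $h=f_{W'}$, where $W'$ consists of the first $j$ edges of $W$.

In both cases $h$ has a smaller slope than $f_W$, and (2) gives $F\leq f_W$ and $F\leq h$.

The edges of $W$ are optimal, so $f_W(x^*_s)=h(x^*_s)=x^*_v$. Also $F(x^*_s)\geq x^*_v$, because $y[x^*_s]\geq x^*$. Thus two lines of different slopes touch $F$ from above at $x^*_s$, and $F$ cannot be affine near that point. □

### 4.1 Algorithm 2

The algorithm keeps a feasible vector $z$ and an affine map $\ell:\mathbb{R}\to\mathbb{R}^n$, that is, one line per vertex. Each coordinate of $R\circ\ell$ is a minimum of finitely many lines. The *breakpoints* of $R\circ\ell$ are the values of $t$ at which some coordinate changes slope.

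**Algorithm 2:** Solves MD2-LEP.

```text
(1) z ← (ξ, …, ξ), where ξ = max over all edges e of β_e / (1 − λ_e)
(2) foreach vertex s
(3)     ℓ ← the map t ↦ z[t]
(4)     while s is not solved at z                        ▷ Proposition 2.2
(5)         B ← the breakpoints of R∘ℓ
(6)         b ← the least t in B ∪ {z_s} with z[t] ≥ x*   ▷ Proposition 2.3
(7)         ℓ ← the affine map that agrees with R∘ℓ just to the left of b
(8)         z ← Rⁿ(z[b])
(9) return z
```

We call lines 3–8 the *phase* of $s$, and one execution of lines 5–8 a *round*.

The vector in line 1 is feasible. If $z$ is feasible at the start of a round, then line 6 gives $x^*_s\leq b\leq z_s$, and by Proposition 2.3 the new $z$ is feasible and at most $z[b]$. So $z$ is always feasible and never increases, and a solved vertex stays solved. The output is therefore $x^*$, provided every phase ends.

**Proposition 4.2** *Algorithm 2 performs at most $n$ rounds in total.*

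**Proof.** Consider a phase with at least one round. Let $y$ be the value of $z$ at its start, and take $v_0,\ldots,v_k$ as in Proposition 4.1. We claim:

> If $s$ is still unsolved after $j$ rounds, then $\ell(t)=R^j(y[t])$ for all $t$ near $x^*_s$.

For $j=0$ this is line 3. Suppose that $s$ is unsolved after round $j+1$. In that round $b>x^*_s$, since otherwise line 8 would have solved $s$. By the choice of $b$, the finite set $B$ has no point in $[x^*_s,b)$. So $R\circ\ell$ is affine on an open interval containing $[x^*_s,b)$, and the map chosen in line 7 agrees with it there. Near $x^*_s$ it thus equals $R(R^j(y[t]))$, which proves the claim.

Since $\ell$ is affine, the claim and Proposition 4.1 show that the phase ends after at most $k$ rounds. The vertices $v_0,\ldots,v_{k-1}$ are distinct and were unsolved at its start. At its end $v_0=s$ is solved, so all of them are solved by Proposition 2.2(1). Each phase therefore solves at least as many new vertices as it has rounds. □

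**Theorem 4.3** *Algorithm 2 solves MD2-LEP with arbitrary discounting factors in $(0,1)$ in $O(mn^2\log m)$ time, storing $O(m)$ numbers.*

**Proof.** If $v$ has $d$ incoming edges, the $v$-th coordinate of $R\circ\ell$ is the lower envelope of $d+1$ lines. It has at most $d$ breakpoints, and is computed by sorting the lines by slope and scanning them once. Hence $|B|\leq m$, and lines 5 and 7, together with sorting $B$, take $O(m\log m)$ time.

Line 6 is a binary search with $O(\log m)$ tests, and line 8 costs as much as one test. So a round takes $O(mn\log m)$ time, and there are at most $n$ rounds. Lines 3 and 4 are executed at most $2n$ times each, in $O(m)$ time per execution. Only $z$, $\ell$, the current envelopes and the vectors of one test need to be stored. □

On rational input, both algorithms also keep their numbers to polynomial length. For Algorithm 1 this is clear from (3) and (4). In Algorithm 2, every line that occurs is either $f_W(t)$ or a constant $f_W(y_u)$, where $W$ has at most $n$ edges and $y$ is the vector at the start of the phase. A crossing point of two such lines either does not depend on $y$, or has the form $f_{W'}^{-1}(f_W(y_u))$. A test, or line 8, applies at most $n$ further maps $f_e$. So each of the at most $n$ rounds adds only polynomially many bits, and both algorithms are strongly polynomial.

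## 5 Applications

In the one-player discounted payoff game on the graph of a full system, the player chooses an infinite walk $e_1e_2\cdots$ from a vertex $s$ and receives
$$\sum_{i\geq1}\lambda_{e_1}\cdots\lambda_{e_{i-1}}\beta_{e_i}.$$
Chaining the constraints along the walk shows that this payoff is at most $x^*_s$, with equality if all its edges are optimal. So $x^*$ is the vector of values, and choosing one tight outgoing edge per vertex gives an optimal positional strategy in $O(m)$ additional time.

The results of [1, Section 5] on two-player discounted games and on mean payoff games use a one-player solver as a subroutine. Algorithms 1 and 2 can take that role with the same bounds.

## 6 Conclusions

Both bounds of [1] follow from the fact that forward propagation stabilizes exactly above the least solution. For different discounts, the only further ingredient is that $x^*_s$ appears as a breakpoint within as many steps as there are unsolved vertices on an optimal walk from $s$.

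We know of no earlier deterministic algorithm for MD2-LEP that combines $O(mn^2\log m)$ time with linear space. Our proof uses $\lambda_e<1$ throughout, so it does not cover the general two-variable systems treated in [3, 5, 6]. It would be interesting to know whether a comparably simple deterministic method can approach, for different discounts, the $O(mn)$ bound that [9] achieves for equal ones.
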